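# How Many Block Rows Does N4SID Need? An Asymptotically Sharp Threshold for the Identified Kalman Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The first **N4SID** algorithm of Van Overschee and De Moor recovers the deterministic subsystem exactly, but its noise model is biased when the number $i$ of block rows is finite. We ask how large $i$ must be before the identified Kalman filter can be trusted. We assume infinite open loop data, the usual rank condition, and a stable system of order $n$ whose optimal predictor has spectral radius at most $\rho<1$. Put $\tau=n(1+\rho)/(1-\rho)$.

For $i\ge\tau$ the identified gain is stabilizing. The relative error of the noise model then has an explicit bound that depends only on $n$ and $i/\tau$. For $n<i\le(1-17n^{-2/3})\tau$ there are systems and inputs for which the gain is destabilizing, and others for which the identified filter is stable but arbitrarily bad. For fixed $\rho$ and $n\to\infty$, the same threshold governs the worst case prediction error with white inputs. Autoregressive inputs of order at most $2i$ always give a stabilizing gain, while those of order $2i+1$ need not.

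**Key words:** Subspace identification, Kalman filter, Riccati difference equation, choice of horizon, all-pass functions

## 1 Introduction

A user of the **N4SID** algorithms (Van Overschee & De Moor, 1994) has to choose the number $i$ of block rows in the past and future Hankel matrices. Under a rank condition, their Algorithm 1 finds $A,B,C,D$ exactly from infinite data for $i>n$. The noise covariances, however, come from a bank of Kalman filters that has run for only $i$ steps, so they are biased. Van Overschee and De Moor note that this bias disappears as $i\to\infty$, and their first example shows that it can do so very slowly.

The bias matters because an identified model is often used through its Kalman filter. Later analyses bound the effect of a finite past by a geometrically decreasing term, with a constant that depends on the system (Peternell *et al.*, 1996; Bauer, 2005; He *et al.*, 2025). They do not say for which $i$ the decrease starts, or whether the identified filter is usable before then.

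We show that the decisive quantity is

$$\tau=n\,\frac{1+\rho}{1-\rho},\tag{1}$$

where $\rho$ bounds the moduli of the poles of the optimal predictor. From $i=\tau$ on, there is a guarantee that involves no signal to noise ratio, input spectrum or condition number. The threshold cannot be lowered by any fixed factor for large $n$.

The reason is that a system of order $n$ with all poles at $\rho$ can imitate, at low frequencies, a dead time of $\tau$ samples. With a shorter past, N4SID treats the response to earlier inputs as noise.

Section 2 describes the noise model that the algorithm returns. Sections 3 and 4 contain the upper and lower bounds, and section 5 examines the role of the input. Earlier work is discussed in section 6. Examples and conclusions follow in sections 7 and 8, and the longer proofs are in the appendices.

## 2 Preliminaries

*In this section we state the assumptions, give a formula for the identified gain, and define two measures of its quality.*

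### 2.1 System description

We write the system in forward innovation form:

$$x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+Du_k+e_k .$$

Here $x_k\in\mathbb R^n$, and $e_k$ is zero mean Gaussian white noise with covariance $\Sigma>0$. The numbers of inputs and outputs are arbitrary. Put $F=A-KC$. Its eigenvalues are the stochastic zeros, together with the poles that the noise does not excite.

Let $i>n$ and $U=(u_0,\dots,u_{2i-1})$. For $k\le i+1$, let $\hat x_k$ be the orthogonal projection of $x_k$ on the span of $U,y_0,\dots,y_{k-1}$. Let $P_k$ be the covariance of $x_k-\hat x_k$. We make the following assumptions throughout.

- **A1.** $A$ is stable, $\{A,C\}$ is observable, and $F$ has spectral radius at most $\rho$, where $0<\rho<1$.
- **A2.** The input is zero mean, stationary, independent of $e_k$, and persistently exciting of order $2i$. The number of columns is infinite, meaning that sample covariances are replaced by expectations.
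- **A3.** The covariance of $(\hat x_i,u_i,\dots,u_{2i-1})$ is nonsingular.

A3 is the usual rank condition. It does not follow from A1 and A2 (Jansson & Wahlberg, 1998).

By an *output error system* we mean a stable system with one input and one output, with $\{A,B,C\}$ minimal, $D=0$, $K=0$ and $\Sigma=1$. All our counterexamples are of this type, and Appendix B verifies A3 for them.

### 2.2 The identified stochastic subsystem

Put $\nu=y_i-C\hat x_i-Du_i$, and define the gain $K_i$ by

$$\hat x_{i+1}=A\hat x_i+Bu_i+K_i\nu .$$

Van Overschee & De Moor (1994, sections 4 and 5) show that Algorithm 1 returns $A,B,C,D$ up to similarity, and that its least squares residuals are $K_i\nu$ and $\nu$. It therefore reports the noise covariances

$$\hat R=\Sigma+CP_iC^t,\qquad \hat S=K_i\hat R,\qquad \hat Q=K_i\hat RK_i^t .$$

We call $K_i$ *stabilizing* if $A-K_iC$ is stable. In that case $K_i$ is the steady state Kalman gain of the identified model.

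**Lemma 1 (Identified gain).** *Let*

$$W=\sum_{k=0}^{i}(F^t)^kC^t\Sigma^{-1}CF^k,\qquad M=P_0(I+WP_0)^{-1}.$$

*Then $0\le M\le W^{-1}$, and*

$$K_i-K=F^{i+1}M(F^t)^iC^t\Sigma^{-1},\qquad
\hat R^{-1}=\Sigma^{-1}-\Sigma^{-1}CF^iM(F^t)^iC^t\Sigma^{-1}.\tag{2}$$

**Proof.** Put $\xi=x_0-\hat x_0$. We have $x_{k+1}=Fx_k+(B-KD)u_k+Ky_k$. Hence, for $k\le i$, the vector

$$\tilde y_k=CF^k\xi+e_k\tag{3}$$

differs from $y_k$ by a linear combination of $U,y_0,\dots,y_{k-1}$. It is also uncorrelated with $U$.

Estimating $\xi$ from $\tilde y_0,\dots,\tilde y_i$ is a linear regression with error covariance $M$. Observability gives $W>0$, and so $0\le M\le W^{-1}$. After $y_i$ is observed, the error covariance of $x_i$ is therefore

$$F^iM(F^t)^i=P_i-P_iC^t\hat R^{-1}CP_i .$$

Multiplying on the right by $C^t\Sigma^{-1}$ gives $P_iC^t\hat R^{-1}$. Both formulas follow, since $K_i=K+FP_iC^t\hat R^{-1}$ and $CP_iC^t=\hat R-\Sigma$. $\square$

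### 2.3 Two measures of quality

Let $z$ be the unit delay, and let $\langle\cdot\rangle$ denote the mean over the unit circle. The true noise model is $H(z)=I+zC(I-zA)^{-1}K$. The identified model $\hat H$ has $K_i$ in place of $K$. Its *relative error* is

$$\Delta(z)=\Sigma^{-1/2}(H^{-1}\hat H-I)\Sigma^{1/2}
=\Sigma^{-1/2}zC(I-zF)^{-1}(K_i-K)\Sigma^{1/2}.$$

Note that

$$\det(I+\Delta(z))=\frac{\det(I-z(A-K_iC))}{\det(I-zF)}.\tag{4}$$

Suppose that $K_i$ is stabilizing, and apply the identified Kalman filter to the true system. Its prediction error is $\hat H^{-1}He_k$, with a covariance that we denote by $\Sigma_i$. The *loss* is

$$J=\|\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}\|
=\big\|\langle(I+\Delta)^{-1}(I+\Delta)^{-*}\rangle\big\|\ge1 .\tag{5}$$

The optimal predictor has $J=1$.

## 3 A Sufficient Number of Block Rows

*In this section we show that $\tau$ block rows suffice for every system and input that satisfy the assumptions.*

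**Theorem 1 (Above the threshold).** *Assume A1–A3 and $i\ge\tau$. Put*

$$\delta=\frac56\exp\!\Big[-2n^{2/3}\Big(\frac i\tau-1\Big)\Big].$$

*Then $K_i$ is stabilizing, and*

$$\max_{|z|\le1}\|\Delta(z)\|\le\delta,\qquad
\Sigma\le\hat R\le\frac{\Sigma}{1-\delta/2},\qquad
J\le\frac1{1-\delta^2}.$$

The theorem rests on an inequality for scalar sequences. Given complex numbers $\lambda_1,\dots,\lambda_n$, let $\mathcal V$ be the space of Taylor coefficient sequences of the functions

$$\frac{p(z)}{\prod_{s}(1-\lambda_sz)},\qquad \deg p<n .$$

This space is invariant under the shift $(h_k)\mapsto(h_{k+1})$. Write $\|h\|_i^2=\sum_{k=0}^i|h_k|^2$.

**Lemma 2 (Tail inequality).** *If all $|\lambda_s|\le\rho$ and $i\ge\tau$, then all $g,h\in\mathcal V$ satisfy*

$$|g_i|\sum_{k>i}|h_k|\le\delta\,\|g\|_i\|h\|_i,\qquad |g_i|^2\le\frac\delta2\|g\|_i^2 .$$

The lemma is proved in Appendix A.

**Proof of Theorem 1.** Scale the outputs so that $\Sigma=I$, and take for $\lambda_s$ the eigenvalues of $F$. For a unit vector $v$ and any $x\in\mathbb C^n$, the sequence $h_k=v^*CF^kx$ lies in $\mathcal V$ and satisfies $\|h\|_i^2\le x^*Wx$.

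Let $v,w$ be unit vectors and $|z|\le1$. By (2), $v^*\Delta(z)w=aMb^*$, where

$$a=\sum_{k\ge1}z^kv^*CF^{i+k},\qquad b=w^*CF^i .$$

Since $0\le M\le W^{-1}$, Lemma 2 gives

$$|aMb^*|\le\max_{x^*Wx=1}|ax|\cdot\max_{x^*Wx=1}|bx|\le\delta .$$

In the same way $bMb^*\le\delta/2$, which with (2) gives the bound on $\hat R$. Because $\delta<1$, stability follows from (4).

Finally, put $N=(I+\Delta)^{-1}$. On the unit circle,

$$N+N^*-I=N(I-\Delta\Delta^*)N^*\ge(1-\delta^2)NN^* .$$

Taking means and using $\langle N\rangle=N(0)=I$ gives the bound on $J$. $\square$

## 4 Below the Threshold

*In this section we show that $\tau$ is asymptotically the best possible threshold, first with coloured inputs and then with white inputs.*

### 4.1 Coloured inputs

Consider the input

$$u_k=a\,u_{k-2i-1}+\sqrt{1-a^2}\;w_k,\qquad 0<a<1,\tag{6}$$

where $w_k$ is Gaussian white noise of unit variance. Any $2i$ consecutive samples are uncorrelated. The input covariance matrix seen by N4SID is thus exactly the identity.

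**Theorem 2 (Below the threshold).** *Let $0<\rho<1$ and*

$$n<i\le\max\Big\{(1-17n^{-2/3})\,\tau,\ \ \frac{n-1-\sqrt{n-1}}{1-\rho}\Big\}.\tag{7}$$

*There are an output error system $\{A,B,C\}$ of order $n$ and an input (6) that satisfy A1–A3 and have the following properties.*

1. *$A-K_iC$ has a real eigenvalue larger than $1$.*
2. *There is $t_*\in(0,1)$ such that the gain identified for $\{A,tB,C\}$ is stabilizing for $0<t<t_*$, while $J\to\infty$ as $t\uparrow t_*$.*

The proof is in Appendix C. In part 2 the gain is already stabilizing, so solving the algebraic Riccati equation of the identified model does not repair it.

Let $i_*(n,\rho)$ be the smallest integer above $n$ such that A1–A3 guarantee a stabilizing gain for every $i\ge i_*$. Theorems 1 and 2 give

$$(1-17n^{-2/3})\,\tau<i_*(n,\rho)\le\lceil\tau\rceil .\tag{8}$$

In particular $i_*/\tau\to1$ as $n\to\infty$, uniformly in $\rho$.

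### 4.2 White inputs

Theorem 2 uses an input matched to $i$, and its loss diverges near a critical value of the plant gain. For systems of large order, neither device is needed to make the loss large.

**Theorem 3 (White inputs).** *Fix $\rho,\varepsilon\in(0,1)$, and let $i=i(n)$ satisfy $n<i\le(1-\varepsilon)\tau$ for all large $n$. There are output error systems of order $n$, with all poles at $\rho$ and with a white input, for which $K_i$ is stabilizing and $J\to\infty$ as $n\to\infty$.*

The proof is in Appendix D. For $i\ge(1+\varepsilon)\tau$, on the other hand, Theorem 1 gives $J\to1$ uniformly. The two N4SID algorithms agree for white inputs and infinite data, so this transition holds for both.

## 5 The Role of the Input

*In this section we ask when $i$ can be chosen from the order alone, without knowledge of $\rho$.*

**Theorem 4 (Autoregressive inputs).** *Assume A1–A3, and let the input be a vector autoregressive process of order at most $2i$. Then $K_i$ is stabilizing and, with $q=\lfloor i/n\rfloor$,*

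$$\Sigma_i\le\hat R\le\Big(\cos\frac{\pi}{2q+2}\Big)^{-2n(q+1)}\Sigma .$$

For these inputs the identified filter performs at least as well as the algorithm reports. Moreover $J\to1$ as $i\to\infty$, uniformly over the admissible systems of order $n$ and over $\rho$.

The input (6) shows that the order $2i$ cannot be increased to $2i+1$. The next theorem shows that a single moving average input, such as $u_k=w_k-w_{k-1}$, breaks these guarantees at every horizon.

**Theorem 5 (Differenced inputs).** *Let $u_k=s_k-s_{k-1}$, where $s_k$ is a nonzero scalar stationary process with zero mean and a spectral density. For every $i\ge3$ and $\varepsilon>0$ there is a second order output error system for which $K_i$ is stabilizing and*

$$\hat R<1+\varepsilon,\qquad J>1/\varepsilon .$$

The system in Theorem 5 depends on $i$ and $\varepsilon$. Both theorems are proved in Appendix E.

## 6 Connection with existing results

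### 6.1 Subspace identification

Asymptotic theory lets the past horizon grow with the sample size, at a rate set by the spectral radius of $F$ (Peternell *et al.*, 1996; Bauer, 2005). The finite sample bounds of Tsiamis & Pappas (2019) and He *et al.* (2025) involve norms of powers of the predictor matrix and of system covariances. Tsiamis and Pappas also point out the lack of a finite sample stability guarantee for the estimated predictor. Bauer (2025) treats the bias caused by spectral zeros on the unit circle, and Chiuso & Picci (2004) study ill-conditioning due to coloured inputs.

Our results concern the bias alone. To our knowledge, no earlier work gives a horizon that depends only on $n$ and $\rho$ together with a matching lower bound.

### 6.2 Frozen Riccati gains

It is known that a gain taken from a Riccati difference equation need not be stabilizing, and that a decreasing Riccati sequence ensures stability under a stabilizability condition (Bitmead *et al.*, 1985). The stability argument in Theorem 4 is theirs. What we add there is that the initial covariance implicit in N4SID gives the required monotonicity for autoregressive inputs up to order $2i$, and can fail to do so at order $2i+1$. Theorem 1 needs no monotonicity, since its proof uses only $P_0\ge0$.

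### 6.3 All-pass functions and exponential sums

The Taylor coefficients of $((z-\rho)/(1-\rho z))^n$ are known to have a transition at the index $\tau$, of width of order $n^{1/3}$ for fixed $\rho$ (Szehr & Zarouf, 2020). Approximating a delay by such powers is the Laguerre shift method (Mäkilä & Partington, 1999). Our lower bounds use that idea.

The closest result to Lemma 2 that we know is the infinite-finite range inequality of Erdélyi (2017). It confines the energy of an exponential sum with $n$ non-growing terms, under the weight $e^{-t}$, essentially to $[0,9n]$. On that scale $\tau$ corresponds to $4n$. The product polynomial in Appendix E is the construction used by Halász, Kós and Denisov, as described in the same paper.

## 7 Examples

### 7.1 A third order system

Take a triple pole at $0.9$ and $i=4$. Put $g_k=\binom k2\,0.9^{k-2}$ and $h_k=g_k-g_{k+1}$. Then

$$(h_0,\dots,h_4)=-(0,\ 1,\ 1.7,\ 2.16,\ 2.43),\qquad \sum_{k>4}h_k=7.29 .$$

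For the systems $\{A,tB,C\}$ built from $h$ in Appendix C, in the limit $a\to1$,

$$1+\Delta(1)=\frac{1-3.2542\,t^2}{1+14.4605\,t^2}.$$

By (4), the identified gain is destabilizing for $t\ge0.56$. The true gain is zero and the deterministic model is exact.

### 7.2 Typical values

For $n=5$ and $\rho=0.9$, Theorem 2 gives a failure at every $i$ from $6$ to $20$. Theorem 1 applies from $i=95$, and at $i=190$ it bounds the relative error by $0.25\%$.

The first example of Van Overschee and De Moor has $n=1$ and a stochastic zero at $0.9996$, so $\tau\approx5000$. This is consistent with the slow convergence they observe for $i\le15$.

## 8 Conclusions

Under A1–A3, $n(1+\rho)/(1-\rho)$ block rows guarantee a stabilizing N4SID gain and a uniformly bounded loss. This number is optimal up to a factor $1-O(n^{-2/3})$. A horizon that depends only on the order suffices for autoregressive inputs of order at most $2i$, but not for general inputs.

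The constants $5/6$ and $17$ have not been optimized. The exact value of $i_*(n,\rho)$ and the effect of a finite number of columns remain open.

# Appendices

We write $\kappa=(1-\rho)/(1+\rho)=n/\tau$, and $\iota$ for the imaginary unit. The norm $\|h\|$ of a sequence is its $\ell^2$ norm.

## A Proof of the tail inequality

**Step 1: reduction to one number.** Let

$$\mathcal B(z)=\prod_{s=1}^n\frac{z-\bar\lambda_s}{1-\lambda_sz}=\sum_{m\ge0}\beta_mz^m .$$

In the Hardy space $H^2$, the space $\mathcal V$ is the orthogonal complement of the orthonormal family $\{z^s\mathcal B\}_{s\ge0}$. Projecting $z^k$ on $\mathcal V$ shows that

$$|h_k|^2\le\|h\|^2\sum_{m>k}|\beta_m|^2\qquad(h\in\mathcal V).\tag{9}$$

For $1<r<1/\rho$ define

$$\mathcal I=\sum_m|\beta_m|^2r^{2m},\qquad
\eta=\frac{\mathcal I-1}{r^{2i+2}-1},\qquad
\omega=\frac{\mathcal I-1}{(r-r^{-1})(r^{2i}-1)} .$$

We have $\sum|\beta_m|^2=1$, and $r^{2(m-i-1)}\le(r^{2m}-1)/(r^{2i+2}-1)$ for $m>i$. Hence

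$$\sum_{s\ge0}|\beta_{i+1+s}|^2r^{2s}\le\eta\le\omega\,(r^{-1}-r^{-3}).$$

Now use $t-t^3\le0.385$ on $[0,1]$, and $s(r-r^{-1})\le r^s-r^{-s}$ for integers $s\ge0$. For $\|h\|=1$, (9) gives

$$|h_i|^2\le\eta\le0.385\,\omega,\qquad
\sum_{k>i}|h_k|^2\le\sum_{s\ge0}s|\beta_{i+1+s}|^2\le0.385\,\omega .$$

It also gives $\sum_{k\ge1}r^{2k}|h_{i+k}|^2\le\eta r^2/(r^2-1)$. By the Cauchy–Schwarz inequality,

$$\sum_{k>i}|h_k|\le\frac{\sqrt\eta}{r-r^{-1}} .$$

Since $\|h\|_i^2\ge1-0.385\,\omega$, the two inequalities of Lemma 2 hold with the constants

$$\frac{\omega}{1-0.385\,\omega}\qquad\text{and}\qquad\frac{0.385\,\omega}{1-0.385\,\omega},$$

provided the denominator is positive. As $0.63/(1-0.385\cdot0.63)<5/6$, it suffices to find $r$ with

$$\omega\le0.63\exp[-2n^{2/3}(i/\tau-1)].\tag{10}$$

**Step 2: reduction to a repeated pole.** For $0\le\lambda\le\rho$ put $b_\lambda(z)=(z-\lambda)/(1-\lambda z)$, and

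$$R=\frac{r(1-\lambda^2)}{1-\lambda^2r^2},\qquad
c=\frac{\lambda(r^2-1)}{1-\lambda^2r^2},\qquad
\zeta=\frac{w-\lambda r}{1-\lambda rw}.$$

The map $w\mapsto\zeta$ is a bijection of the unit circle. For $|w|=1$, direct substitution gives

$$b_\lambda(rw)=R\zeta+c,\qquad |b_\lambda(rw)|^2-1=(r-r^{-1})R\,|d\zeta/dw| .$$

Changing variables from $w$ to $\zeta$, we find

$$\frac{\langle|b_\lambda(rw)|^{2n}\rangle-1}{r-r^{-1}}
=R\sum_{k=0}^{n-1}\langle|R\zeta+c|^{2k}\rangle .\tag{11}$$

The right side is a polynomial in $R,c$ with nonnegative coefficients, and both $R$ and $c$ increase with $\lambda$. By Hölder's inequality and rotation invariance, $(\mathcal I-1)/(r-r^{-1})$ is therefore at most the value of (11) at $\lambda=\rho$. From now on $\lambda=\rho$.

**Step 3: estimating the mean.** Write $r=(1+\kappa x)/(1-\kappa x)$ with $0<x<1$. Then

$$\mu:=R+c=\frac{1+x}{1-x},\qquad R-c=\frac{1+\kappa^2x}{1-\kappa^2x}>1 .$$

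For $\zeta=e^{\iota\phi}$ we have $v:=|R\zeta+c|^2=\mu^2(1-\gamma\sin^2\frac\phi2)$, where

$$\gamma=1-\frac{(R-c)^2}{\mu^2}
=\frac{4(1-\kappa^2)x(1-\kappa^2x^2)}{(1+x)^2(1-\kappa^2x)^2}
\ge\frac{4(1-\kappa^2)x}{(1+x)^2}.$$

The function $v^{-(n-1)/2}\sum_{k<n}v^k$ is nondecreasing for $v\ge1$. Thus

$$\sum_{k<n}v^k\le\frac{\mu^{2n}}{\mu^2-1}\exp\Big(-2t\sin^2\frac\phi2\Big),\qquad t=\frac{(n-1)\gamma}4 .$$

The mean of the exponential is $e^{-t}I_0(t)$, with $I_0$ the modified Bessel function. Since $\binom{2k}k^216^{-k}\le1/(2k+1)$,

$$I_0(t)^2=\sum_k\binom{2k}k^2\frac{(2t)^{2k}}{16^k(2k)!}\le\frac{\sinh2t}{2t}\le\frac{e^{2t}}{1+2t}.$$

So that mean is at most $(1+2t)^{-1/2}$. Also

$$\frac R\mu=\frac{1+\sqrt{1-\gamma}}2\le1-\frac\gamma4\le\Big(1+\frac\gamma2\Big)^{-1/2}.$$

Combining these bounds with $\mu/(\mu^2-1)=(1-x^2)/(4x)$ and $i\ge\tau$ gives

$$\omega\le\frac{1-x^2}{4x\sqrt{1+n\gamma/2}}\cdot\frac{\mu^{2n}}{r^{2\tau}}\cdot\frac{r^{-2(i-\tau)}}{1-r^{-2\tau}} .\tag{12}$$

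**Step 4: choice of $x$.** Put $y=x/\sqrt{1-x^2}$, and choose $x$ so that $n(1-\kappa^2)y^3=3/8$. We bound the three factors of (12).

For the first factor, $x/(1-x^2)=y\sqrt{1+y^2}$, and

$$y^2(1+y^2)\Big(1+\frac{n\gamma}2\Big)\ge y^2+\frac{3}{4(1+y)^2}\ge y^2+\frac{81}{128}(1-y)\ge0.53 .$$

The middle step uses the tangent at $y=1/3$. The first factor is thus at most $1/(4\sqrt{0.53})$.

The logarithm of the second factor is

$$4n(1-\kappa^2)\int_0^x\frac{s^2\,ds}{(1-s^2)(1-\kappa^2s^2)}
\le4n(1-\kappa^2)\int_0^x\frac{s^2\,ds}{(1-s^2)^{5/2}}
=\frac43n(1-\kappa^2)y^3=\frac12 .$$

For the third factor, $y\ge(3/8)^{1/3}n^{-1/3}$ implies $x\ge0.584\,n^{-1/3}$. Hence

$$2\tau\log r\ge4nx\ge2.33\,n^{2/3}.$$

Since $e^{1/2}/[4\sqrt{0.53}\,(1-e^{-2.33})]<0.63$, (10) follows. $\square$

## B Two facts about output error systems

In this appendix the input has a nonzero spectral density. In particular it is persistently exciting of every order.

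**B.1 The rank condition holds.** Suppose that $v^t\hat x_i+\sum_{s<i}c_su_{i+s}=0$. Then

$$\zeta=v^tx_i+\sum_{s<i}c_su_{i+s}=v^t(x_i-\hat x_i)$$

is uncorrelated with $U$ and with $y_0,\dots,y_{i-1}$. As $K=0$, $\zeta$ is a linear combination of $x_0$ and $U$, and it is uncorrelated with the noise. It follows that $CA^k\mathbf E[x_0\zeta]=0$ for $k<i$. By observability $\zeta$ is uncorrelated with $x_0$, and so $\zeta=0$.

The rational function $v^t(\lambda I-A)^{-1}B+\sum c_s\lambda^s$ therefore vanishes on a subset of the circle of positive measure, and hence identically. Its polynomial and strictly proper parts both vanish. Thus all $c_s=0$, and $v=0$ by controllability. $\square$

**B.2 If $1+\Delta(1)<0$, then both conclusions of Theorem 2 hold.** Since $\Delta(0)=0$, the function (4) has a zero in $(0,1)$. This is the first conclusion.

Replacing $B$ by $tB$ replaces $P_0$ by $t^2P_0$. By (2), $K_i$ is continuous in $t$ and vanishes at $t=0$. Let $t_*\in(0,1)$ be the first value at which $A-K_iC$ has spectral radius $1$. At $t_*$ the function $1/(1+\Delta)$ has a pole on the unit circle, because $\det(I-zA)$ has no zero there. Fatou's lemma applied to (5) gives $J\to\infty$ as $t\uparrow t_*$. $\square$

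## C Proof of Theorem 2

### C.1 From a sequence to a system

Define

$$\mathcal N_T(h)=\sum_{k\le T}h_k^2+h_T\sum_{k>T}h_k .$$

Let all $\lambda_s$ equal some $\rho'\in(0,\rho]$. We show that it suffices to find a real $h\in\mathcal V$ with $\mathcal N_T(h)<0$ for some $T\ge i$.

Shifting $h$ by $T-i$ places only removes terms from the sum of squares. So we may take $T=i$ and, after scaling, $\mathcal N_i(h)<-1$. Write $h_k=CA^kd$, where $A$ is the Jordan block of order $n$ at $\rho'$ and $\{A,C\}$ is observable. A small perturbation of $d$ makes $\{A,d\}$ controllable and preserves the inequality. Put $B=(I-A^{2i+1})d$, so that $\{A,B\}$ is controllable too.

Apply the input (6). As $a\to1$, its covariances tend to those of a process of period $2i+1$ whose samples within a period are uncorrelated. For that process,

$$x_0=\sum_{k\ge1}A^{k-1}Bu_{-k}=d\,u_{-1}+\sum_{k=2}^{2i+1}A^{k-1}d\,u_{2i+1-k}.$$

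The last sum lies in the span of $U$, and $u_{-1}$ is uncorrelated with $U$. The covariance of $U$ is the identity for every $a$, so dominated convergence gives $P_0\to dd^t$. By (2),

$$1+\Delta(1)\to\frac{1+\mathcal N_i(h)}{1+\|h\|_i^2}<0 .$$

Appendix B now applies for $a$ close enough to $1$.

### C.2 The first bound in (7)

Here necessarily $n^{2/3}>17$. Put $m=\lfloor\tau\rfloor>n$ and

$$\rho'=\frac{m-n}{m+n}\le\rho,\qquad \kappa'=\frac nm,\qquad \sigma=mn^{-2/3}>\sqrt{17},\qquad \mathcal B=b_{\rho'}^{\,n}.$$

We first find an approximate ramp in $\mathcal V$. Since $\mathcal B(1)=1$ and $\mathcal B'(1)=m$, the function

$$g(z)=\frac{m-(m+1)z+z\mathcal B(z)}{(1-z)^2}$$

has no pole at $1$, and its coefficients lie in $\mathcal V$. They are

$$g_k=\max(m-k,0)+\eta_k,\qquad \sum_k\eta_kz^k=\frac{z(\mathcal B(z)-z^m)}{(1-z)^2}.$$

To bound $\eta$, let $z=e^{\iota\theta}$ with $0<\theta<\pi$. Put $v=\tan(\theta/2)/\kappa'$ and $v_0=(3/n)^{1/3}$. The phases of $\mathcal B(z)$ and $z^m$ are $2n\arctan v$ and $(2n/\kappa')\arctan(\kappa'v)$. Both lie between $2n(v-v^3/3)$ and $2nv$, so

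$$|\mathcal B(z)-z^m|\le2\min\{1,(v/v_0)^3\}.$$

Moreover,

$$\frac{d\theta}{|1-z|^2}=\frac{dv}{2\kappa'v^2},\qquad \frac1{|1-z|^2}=\frac14\Big(1+\frac1{\kappa'^2v^2}\Big).$$

Integrating the modulus of the generating function, and then its square, gives

$$\max_k|\eta_k|\le\frac3{2\pi\kappa'v_0}\le\frac\sigma3,\qquad
\|\eta\|^2\le\frac3{5\pi\kappa'v_0}+\frac1{3\pi(\kappa'v_0)^3}\le\frac{\sigma^3}{18}.$$

Now take $\ell=\lceil8\sigma\rceil\ge33$ and $T=m-2\ell$. Then

$$T\ge\tau-16\sigma-3\ge(1-17n^{-2/3})\tau\ge i .$$

Define $h\in\mathcal V$ by

$$h_k=\frac{2g_k-5g_{k+\ell}+4g_{k+2\ell}-g_{k+3\ell}}\ell=h^0_k+h^1_k,$$

where $h^0$ comes from the ramp and $h^1$ from $\eta$.

The sequence $h^0$ interpolates linearly the values $0,-1,2,0$ at $m-3\ell,\ m-2\ell,\ m-\ell,\ m$, and vanishes elsewhere. Thus

$$h_T^0=-1,\qquad \|h^0\|_T\le0.6\sqrt\ell,\qquad\sum_{k>T}h^0_k\ge\frac{3\ell}2 .$$

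From $\max|\eta_k|\le\ell/24$ and $\|\eta\|\le\ell^{3/2}/96$ we get

$$|h^1_T|\le\frac12,\qquad\|h^1\|\le\frac{\sqrt\ell}8,\qquad\Big|\sum_{k>T}h^1_k\Big|\le\frac\ell{16}.$$

For the last bound, the sum telescopes to three blocks of $\ell$ consecutive $\eta_k$, with weights $2/\ell$, $-3/\ell$ and $1/\ell$. Altogether,

$$\frac{\mathcal N_T(h)}\ell\le(0.6+0.125)^2-\frac12\cdot\frac{23}{16}<0 .$$

### C.3 The second bound in (7)

Put $q=n-1$ and $\rho'=\rho$. Define $g_k=\binom kq\rho^k$ and $d_k=g_{k+1}-g_k$. Both sequences lie in $\mathcal V$. For $k\ge q$, the difference $d_k-d_{k-1}$ is a positive multiple of

$$\rho^2k(k+1)-2\rho k(k+1-q)+(k-q)(k+1-q)=\big(q-k(1-\rho)\big)^2-q+k(1-\rho)^2 .$$

This is positive when $k(1-\rho)\le q-\sqrt q$. Hence $d_k=0$ for $k<q-1$, and $0<d_{q-1}<\dots<d_i$.

Take $h=-d$. Then $\sum_{k>i}h_k=g_{i+1}=\sum_{k\le i}d_k$, and so

$$\mathcal N_i(h)=\sum_{k\le i}d_k(d_k-d_i)<0 .\qquad\square$$

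## D Proof of Theorem 3

**Step 1: a plant with a long dead time.** Let $\mathcal B=b_\rho^{\,n}$, and write $b_\rho(e^{\iota\theta})=e^{\iota\varphi(\theta)}$. Since $\varphi'(0)=1/\kappa$, there is $\theta_0\in(0,\pi)$ such that $\varphi'\ge(1-\varepsilon/4)/\kappa$ on $[-\theta_0,\theta_0]$. Fix a nonzero, real, even, smooth function $\psi$ supported in that interval. Put

$$d=\lfloor(1-\varepsilon/2)\tau\rfloor,\qquad f=e^{\iota d\theta}\psi(\theta).$$

The Fourier coefficients $f_k=\psi_{k-d}$ are real and absolutely summable.

Let $\Pi$ be the orthogonal projection on $H^2$. The projection of $f$ on $\mathcal V$ is $g=\Pi f-\mathcal B\,\Pi(\bar{\mathcal B}f)$. It has real coefficients, and

$$\|g-f\|_\infty\le\sum_{k<0}|f_k|+\sum_{k\ge0}\big|\langle\psi e^{-\iota\chi_k}\rangle\big|,\qquad \chi_k=n\varphi+(k-d)\theta .$$

On the support of $\psi$ we have $\chi_k'\ge k+\varepsilon\tau/4$, while $\chi_k''$ and $\chi_k'''$ are $O(n)$. Two integrations by parts bound the $k$th term of the last sum by $O((n+k)^{-2})$. Therefore $\|g-f\|_\infty\to0$.

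Realize $g_k=CA^kB$, with $A$ the Jordan block at $\rho$ and $\{A,C\}$ observable. Perturb $B$ slightly so that the realization is minimal and $\|g-f\|_\infty\to0$ still holds. Apply a white input of unit variance. By Appendix B.1 and Theorem 4, $K_i$ is stabilizing.

**Step 2: the identified noise model.** Here $\xi=x_0$, and (3), extended to all $k\ge0$, reads

$$\tilde y_k=e_k+\sum_{s\ge0}g_{k+s}u_{-1-s}.$$

The variable $\nu$ is the error in predicting $\tilde y_i$ from $\tilde y_0,\dots,\tilde y_{i-1}$. For $k\ge1$, the $k$th Taylor coefficient of $1+\Delta$ is

$$CA^kP_iC^t/\hat R=\mathbf E[\tilde y_{i+k}\nu]/\mathbf E[\nu^2].$$

Fix $p$. The covariance of $(\tilde y_0,\dots,\tilde y_{i+p})$ is $I+GG^t$, where $G_{ks}=g_{k+s}$ for $s\ge0$ and $G_{ks}=0$ for $s<0$. Compare $G$ with the matrix $\tilde G_{ks}=f_{k+s}$, $s\in\mathbb Z$. Because $d-i\to\infty$,

$$\|G-\tilde G\|\le\|g-f\|_\infty+\sum_{k<i+p}|f_k|\to0 .$$

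Now $I+\tilde G\tilde G^t$ is the covariance matrix of a stationary process with spectrum $1+\psi^2$. Both covariance matrices are uniformly bounded and at least $I$. Their Schur complements with respect to the first $i$ variables thus differ by $o(1)$.

As $i\to\infty$, the stationary Schur complement tends to the prediction error covariance given the infinite past. Hence each Taylor coefficient of $1+\Delta$ tends to that of the minimum phase function $H_\psi$ defined by

$$H_\psi(0)=1,\qquad \sigma_\psi^2|H_\psi|^2=1+\psi^2,\qquad\sigma_\psi^2=\exp\langle\log(1+\psi^2)\rangle .$$

The Taylor coefficients of the reciprocals converge as well. By Parseval's identity and Fatou's lemma,

$$\liminf_{n\to\infty}J\ge\langle|H_\psi|^{-2}\rangle\ge\sigma_\psi^2\,(1-\theta_0/\pi).$$

Multiplying $\psi$ by a large constant makes the right side arbitrarily large. A diagonal choice of systems gives $J\to\infty$. $\square$

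## E Proofs of Theorems 4 and 5

### E.1 Autoregressive inputs

The innovation of $u_{2i}$ differs from $u_{2i}$ by a linear combination of $U$. It is uncorrelated with $U$, with $y_0,\dots,y_i$ and with $x_{i+1}$. Adding $u_{2i}$ to the regressors therefore leaves $P_{i+1}$ unchanged. Removing $u_0$ and $y_0$ afterwards gives the error covariance $P_i$, by stationarity. Thus $P_{i+1}\le P_i$.

Put $L=K_i-K$ and $F_i=F-LC=A-K_iC$. Since $x_{i+1}-\hat x_{i+1}=F_i(x_i-\hat x_i)-Le_i$,

$$F_iP_iF_i^t+L\Sigma L^t=P_{i+1}\le P_i .\tag{13}$$

Suppose that $v^*F_i=\lambda v^*$ with $v\ne0$ and $|\lambda|\ge1$. Then (13) forces $v^*L=0$, so $v^*F=\lambda v^*$, contrary to A1. Hence $F_i$ is stable.

The state error covariance of the identified filter is $X=\sum_kF_i^kL\Sigma L^t(F_i^t)^k$. Iterating (13) gives $X\le P_i$, and so $\Sigma_i=\Sigma+CXC^t\le\hat R$.

Lachance *et al.* (1979) show that there is a polynomial $p$ of degree at most $q$ with

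$$p(0)=1,\qquad p(1)=0,\qquad\max_{|z|\le1}|p(z)|=\Big(\cos\frac\pi{2q+2}\Big)^{-(q+1)}.$$

Taking real parts of its coefficients does not increase this maximum, so we may take $p$ real. Let $\phi(z)=\prod_sp(\lambda_sz)$, where the $\lambda_s$ are the eigenvalues of $F$. Then $\phi$ is real, $\phi(0)=1$, and $\phi$ equals $\det(I-zF)$ times a polynomial of degree at most $i-n$. By (3) and the Cayley–Hamilton theorem,

$$\sum_k\phi_k\tilde y_{i-k}=\sum_k\phi_ke_{i-k}.$$

The left side is the error of a linear predictor of $\tilde y_i$. Therefore $\hat R\le\langle|\phi|^2\rangle\Sigma$, which gives the stated bound. $\square$

### E.2 Differenced inputs

Let $v$ be the error variance of the projection of $s_{-1}$ on $U$. The variables $s_{-1},\dots,s_{2i-1}$ are linearly independent, and every element of the span of $U$ is a combination of them with coefficient sum zero. So $v>0$.

Choose $t>0$ with $t^2v<\varepsilon$. For small $\alpha>0$ take

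$$A=\begin{pmatrix}1-\alpha&0\\0&1-2\alpha\end{pmatrix},\qquad B=t\begin{pmatrix}1\\1\end{pmatrix},\qquad C=\begin{pmatrix}-2&3\end{pmatrix}.$$

On the unit circle, $(1-z)/(1-\lambda z)$ is bounded by $2$ and tends to $1$ almost everywhere as $\lambda\uparrow1$. Hence, as $\alpha\to0$, we have $x_0\to Bs_{-1}$ in mean square, and $P_0\to vBB^t$. By (2),

$$K_i\to c\begin{pmatrix}1\\1\end{pmatrix},\qquad c=\frac{t^2v}{1+(i+1)t^2v}>0 .$$

It follows that

$$\alpha\,\Delta(1)=\alpha\,C(I-A)^{-1}K_i\to c\Big(-2+\frac32\Big)<0,\qquad CA^iP_0(A^t)^iC^t\to t^2v .$$

Fix $\alpha$ so small that $1+\Delta(1)<0$ and $CA^iP_0(A^t)^iC^t<\varepsilon$. By Appendix B, scaling $B$ down gives a system with a stabilizing gain and $J>1/\varepsilon$. The scaling only decreases $P_0$, so this system also satisfies

$$\hat R\le1+CA^iP_0(A^t)^iC^t<1+\varepsilon .\qquad\square$$
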